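# Horizon-Independent Convergence Margins of the Newton-Kantorovich Method under Control Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Newton-Kantorovich version of sequential quadratic programming uses one frozen Jacobian in all iterations. We ask when it converges locally for Jacobian errors of a size independent of the prediction horizon, whichever control bounds are active. We answer this question for box-constrained problems whose derivatives are close to those of a time-invariant linear-quadratic model with positive definite weights. At strictly complementary solutions, such a margin exists if and only if the model has no eigenvalue on the unit circle, its unstable eigenvalues are real and simple with distinct moduli, and certain minors of its controllability matrix are nonzero. Some unstable plants therefore have a uniform margin although the conditioning of the optimality system deteriorates exponentially, while integrators and unstable oscillators have none. Without strict complementarity, a uniform margin exists exactly for Schur stable plants.**

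## I. Introduction

A nonlinear model predictive controller has one sampling period in which to solve a constrained optimal control problem, and much of that period may be spent on derivatives. An old remedy, due to Kantorovich [1], is to evaluate the Jacobian once and keep it. Dontchev, Huang, Kolmanovsky and Nicotra [2] applied this idea to the optimality systems of control-constrained problems. They measured the running time of the resulting methods as a function of the horizon $N$, for a spacecraft and a diesel engine. Related schemes with fixed or approximate Jacobians appear in [3]–[6].

The convergence theorem of [2] requires that $\kappa\delta<1$, where $\delta$ bounds the linearization error and $\kappa$ is the Lipschitz constant of the solution map of the linearized problem. This constant depends on the horizon. If all controls are saturated, a change in the first state propagates in open loop, so $\kappa\ge\|A^{N-1}\|$ for a plant $x_{i+1}=Ax_i+Bu_i$. For an unstable plant the certified error is exponentially small in $N$. This leads to our question:

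*For which plants does the method tolerate a Jacobian error that is independent of the horizon, whichever bounds are active?*

For a fixed problem, local convergence is decided by the spectral radius of an iteration matrix; see [5, Theorem 3.7]. It is shown in [6] that convergence of the iteration for the constraint equations alone is neither necessary nor sufficient. The closest horizon-independent results are those of Na and Anitescu [7] and Shin and Zavala [8] for equality-constrained problems, and of Xu and Anitescu [9] for bounded controls. They assume uniform controllability by the unconstrained controls. Together with a second-order condition, this makes the KKT matrix uniformly invertible, and a uniform margin then follows from a Neumann series. That hypothesis excludes long saturated arcs.

We give a necessary and sufficient condition that covers all active sets. It shows that uniform invertibility is not what decides the question. A controllable single-input plant with eigenvalues $2$ and $3$ has a uniform margin at strictly complementary solutions, although $\kappa$ grows like $3^N$. The double integrator, far better conditioned, has a margin of order $N^{-2}$. To our knowledge, no such characterization was available.

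Three ideas come from elsewhere. A saturated control acts on the linearized system like a lost input packet, and controllability under such losses was studied by Jungers, Kundu and Heemels [10]. Our sufficiency proof uses the graph transform of dominated splittings; see [11]. Our necessity proof uses the principle of Yang and Lee [12] that a region free of complex zeros forces a growth rate to be smooth.

Section II defines the margin, Section III states the results, and Section IV works out examples. The proofs are in the Appendix.

Vector norms are Euclidean and matrix norms are induced. We write $\varrho$ for the spectral radius and $N_\Omega$ for the normal cone mapping of a convex set $\Omega$. Transposes involve no complex conjugation. The positive constants $c$ and $C$ may change from line to line, but never depend on the horizon or the active set.

## II. The SQP-Kantorovich method and its margin

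As in [2], consider the problem

$$\text{minimize }\sum_{i=0}^{N-1}\ell(x_i,u_i)+\Phi(x_N)\quad\text{subject to}\quad x_{i+1}=f(x_i,u_i),\quad u_i\in U_i, \tag{1}$$

with $x_0\in\mathbb R^n$ given and $f,\ell,\Phi$ twice continuously differentiable. Each $U_i\subseteq\mathbb R^m$ is a product of nondegenerate closed intervals, possibly unbounded.

Put $z=(x_1,\dots,x_N,u_0,\dots,u_{N-1})$ and $v=(z,q)$, where $q$ is the costate. Let $\varphi$ be the gradient of the Lagrangian, that is, of the cost plus $\sum_i\langle q_i,x_{i+1}-f(x_i,u_i)\rangle$. With $\Omega=\{v: u_i\in U_i\text{ for all }i\}$, the optimality system is

$$\varphi(v)+N_\Omega(v)\ni0. \tag{2}$$

The Jacobian of $\varphi$ at $v$ is determined by the *data* $D(v)$: the Jacobians $A_i,B_i$ of $f$ and the stage Hessians $W_0,\dots,W_N$ of the Lagrangian. For any data $D$ put

$$K(D)=\begin{pmatrix}W&J^T\\ J&0\end{pmatrix},\qquad (Jz)_i=x_{i+1}-A_ix_i-B_iu_i .$$

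Here $W$ is assembled from the $W_i$, and $x_0$ is replaced by $0$. Then $\nabla\varphi(v)=K(D(v))$. The norm $\|D\|$ is the largest norm of any of the matrices in $D$.

The SQP-Kantorovich method with frozen data $D^0$ is

$$\varphi(v^k)+K(D^0)(v^{k+1}-v^k)+N_\Omega(v^{k+1})\ni0. \tag{3}$$

A solution $\bar v$ of (2) is *attracting* if it is a Lyapunov stable fixed point of (3) and all sequences starting near it converge to it. It is *strictly complementary* if $\varphi(\bar v)$ is nonzero in every control component that lies at a bound. Its *free set* $\sigma$ consists of the pairs $(i,j)$ for which the $j$th component of $\bar u_i$ is not at a bound. A subscript $\sigma$ means that the rows and columns of all other controls are deleted.

Fix *nominal data* $D_*$, consisting of a real plant $(A,B)$ and stage and terminal Hessians that are $\succeq\alpha I$ with $\alpha>0$. They do not depend on the stage or on $N$.

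**Definition.** The *margin* $\delta_N$ is the supremum of all $\delta\le\alpha/2$ with the following property. For every problem (1) with horizon $N$, a strictly complementary solution $\bar v$ is attracting whenever

$$\|D(\bar v)-D_*\|\le\delta\quad\text{and}\quad\|D^0-D_*\|\le\delta. \tag{4}$$

The margin $\hat\delta_N\le\delta_N$ is defined in the same way without strict complementarity.

The errors in (4) may vary from stage to stage. As in [2, Theorem 1], the frozen data need not be evaluated at the starting point. Requiring them to be the data at some point would not change the margins, since $f,\ell,\Phi$ can be modified away from $\bar v$.

## III. Plants with a horizon-independent margin

Order the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ so that their moduli satisfy $\mu_1\ge\dots\ge\mu_n$, and put $\mu_0=\infty$, $\mu_{n+1}=0$. Let $d$ be the number of moduli greater than one, and let $b_1,\dots,b_m$ be the columns of $B$.

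Suppose that $0\le p<r\le n$ and

$$\mu_p>\mu_{p+1},\qquad \mu_r>\max\{1,\mu_{r+1}\}.$$

Let $P_{p,r}$ be the spectral projector for $\lambda_{p+1},\dots,\lambda_r$. We call the plant *resonant* if, for some such $p$ and $r$, there are $r-p$ distinct pairs $(\tau,j)$, with integers $\tau\ge0$, for which the vectors $P_{p,r}A^\tau b_j$ are linearly dependent. Consider the following conditions.

- **(H1)** $A$ has no eigenvalue of modulus one.
- **(H2)** $\mu_1>\dots>\mu_d$. In particular, the unstable eigenvalues are real and simple.
- **(H3)** The plant is not resonant.

Under (H1) and (H2), write the unstable part of $[B,AB,A^2B,\dots]$ in an eigenbasis, with rows ordered by modulus. Then (H3) says that every minor with consecutive rows is nonzero.

**Theorem 1.** *We have $\inf_N\delta_N>0$ if and only if* (H1)–(H3) *hold. More precisely:*

*(a) Under* (H1)–(H3) *there are $\delta,\gamma,C>0$, depending only on $D_*$, with the following property. For every $N$, every strictly complementary solution satisfying (4) is attracting, with r-linear convergence factor at most*

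$$\theta=\gamma\|D(\bar v)-D^0\|\le\tfrac12 .$$

*Suppose in addition that the problem is linear-quadratic, that $v^0$ satisfies the state equations, and that $v^0,v^1,\dots$ have the same active bounds as $\bar v$. Then*

$$\|z^k-\bar z\|\le C\theta^k\|\varphi_\sigma(v^0)\|\quad\text{for all }k. \tag{5}$$

*(b) If one of* (H1)–(H3) *fails, then $\delta_N\to0$. If the plant is resonant, then $\delta_N\le Ce^{-cN}$. Both statements are witnessed by linear-quadratic problems, with errors that affect only $A$ and $B$ and are the same at every stage.*

Part (a) makes no claim about the size of the basin of attraction, which may shrink with $N$. Estimate (5) shows that, for a feasible start with identified active bounds, the uniform rate does not conceal a long transient in the states and controls.

The mechanism is as follows. Local convergence is governed by the complex zeros of the determinant of the reduced Hessian. What matters for these zeros is how far the *subspace* of admissible trajectories moves when the data change. Trajectories may grow exponentially along a saturated arc, but under (H1)–(H3) the subspace that they span moves little.

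Near a strictly complementary solution the projection onto the box is affine. The nonsmooth Newton-Kantorovich method of [2] then reduces to (3) in the states, costates and free controls, so it has the same margin.

**Corollary 1.** *Let $m=1$, and suppose that $A$ has no eigenvalue in $(-\infty,-1]$. Then $\inf_N\delta_N>0$ if and only if $(A,B)$ is stabilizable and every eigenvalue of modulus at least one is real, simple and greater than one.*

Indeed, each minor in (H3) is then a product of unstable coordinates of $b_1$ and a generalized Vandermonde determinant with distinct positive nodes. The latter is nonzero by Descartes' rule of signs.

Strict complementarity cannot be removed from Theorem 1.

**Theorem 2.** *For every plant, $\hat\delta_N\ge c/\Gamma_N$, where $\Gamma_N=\sum_{i<N}\|A^i\|$. If $\varrho(A)\ge1$, then $\hat\delta_N\to0$. Hence $\inf_N\hat\delta_N>0$ if and only if $\varrho(A)<1$.*

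The lower bound is a contraction argument of the type used in [2]. The converse is proved by constructing cycles of period three arbitrarily close to a solution.

## IV. Case studies

The examples use the polynomial $h_\sigma$ and the bounds (7) and (12) from the Appendix.

### A. The double integrator

At rest with zero attitude, each axis of the spacecraft model in [2] linearizes to

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

For this plant *both margins have exact order $N^{-2}$*. The lower bound follows from Theorem 2.

For the upper bound, leave only $u_0$ free and replace the lower left entry of $A$ by $s=\tau/N^2$. The impulse response $x_{i+1}$ has first component

$$\frac{(1+\sqrt s)^i-(1-\sqrt s)^i}{2\sqrt s}$$

and bounded second component. Therefore, locally uniformly in $\tau\in\mathbb C$,

$$N^{-3}h_\sigma\to c\int_0^1\frac{\sinh^2(t\sqrt\tau)}{\tau}\,dt .$$

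The limit is a nonconstant entire function of order $1/2$, so it has a zero. Hurwitz's theorem and (12) give $\delta_N\le CN^{-2}$. This is a worst case over error directions and active sets, so it does not conflict with the experiments in [2].

### B. Unstable plants

The plant $A=\operatorname{diag}(2,\tfrac12)$, $B=(1,1)^T$ has a uniform margin $\delta_N$. Giving each state its own actuator, $B=I$, makes it resonant.

To see the effect, take identity weights and leave only the second component of $u_0$ free. Freeze $B=I$, and let the true input matrix have the entry $\epsilon$ in position $(1,2)$. Along the line joining the two sets of data,

$$3h_\sigma=7-4^{1-N}+s^2\epsilon^2(4^N-1).$$

By (7), the spectral radius of the iteration is $|\epsilon|\sqrt{(4^N-1)/(7-4^{1-N})}$. An error $\epsilon=10^{-6}$ makes the solution unstable for all $N\ge22$.

Resonance also occurs in controllable single-input plants satisfying (H1) and (H2). An example is $A=\operatorname{diag}(-5,3,2)$, $B=(1,1,1)^T$. Here $\det[B,AB,A^3B]$ is the Vandermonde determinant times the trace of $A$, which is zero.

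## V. Concluding remarks

For box constraints and positive definite nominal weights, the existence of a horizon-independent margin depends on the plant alone. Schur stable plants always have one. Among the remaining plants, exactly those satisfying (H1)–(H3) have one at strictly complementary solutions, and none has one at all solutions.

We have not determined the decay rate of $\delta_N$ for every plant, for instance for unstable oscillators with an irrational rotation angle. Nonpolyhedral control sets and the size of the basin of attraction are also left open.

## Appendix

### A. The iteration near a solution

Let $\|D^0-D_*\|\le\alpha/2$. The inclusion $K(D^0)v+N_\Omega(v)\ni y=(y_z,y_q)$ is the optimality system of a feasible, strongly convex quadratic program. The block $E$ of $J$ that acts on the states is unit lower triangular, so the costate is unique. Thus (3) is well defined.

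Let $\Gamma\ge1$ satisfy $\|E^{-1}\|\le2\Gamma$, and let $\Delta$ denote the difference between two instances of this inclusion. Monotonicity of $N_\Omega$ and the rows belonging to the states give, respectively,

$$\tfrac\alpha2\|\Delta z\|^2\le\|\Delta z\|\|\Delta y_z\|+\|\Delta q\|\|\Delta y_q\|,\qquad \|\Delta q\|\le C\Gamma(\|\Delta z\|+\|\Delta y_z\|).$$

Hence

$$\|\Delta z\|+\Gamma^{-1}\|\Delta q\|\le C(\|\Delta y_z\|+\Gamma\|\Delta y_q\|). \tag{6}$$

For real or complex data, let $G=G_\sigma(D)$ be the following matrix. Its column $(i,j)\in\sigma$ is the trajectory $z$ of $x_{t+1}=A_tx_t+B_tu_t$, $x_0=0$, driven by a unit impulse in control $j$ at stage $i$. These columns form a basis of $\ker J_\sigma$. Put

$$h_\sigma(D)=\det(G^TW_\sigma G).$$

Block elimination with $\det E=1$ gives $\det K_\sigma(D)=\pm h_\sigma(D)$, with a sign independent of $D$.

For $\bar D=D(\bar v)$ put $\mathcal M=I-K_\sigma(D^0)^{-1}K_\sigma(\bar D)$. Since $K$ is affine in the data,

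$$\det(I-s\mathcal M)=\frac{h_\sigma(D^0+s(\bar D-D^0))}{h_\sigma(D^0)}. \tag{7}$$

**Lemma 1.** *Let $\bar v$ be strictly complementary. If $\varrho(\mathcal M)<1$, then $\bar v$ is attracting, with r-linear factor at most $\varrho(\mathcal M)$. If $\varrho(\mathcal M)\ge1$ and the problem is linear-quadratic, then $\bar v$ is not attracting. For any real plant, every $\sigma$ is the free set of a strictly complementary solution of some linear-quadratic problem (1) with that plant and the nominal Hessians.*

*Proof.* By (6), $v^{k+1}$ and the normal vector in (3) depend continuously on $v^k$. So if $v^k$ is near $\bar v$, then $v^{k+1}$ has the same active bounds as $\bar v$. In the remaining variables the iteration is $v\mapsto v-K_\sigma(D^0)^{-1}\varphi_\sigma(v)$, whose derivative at $\bar v$ is $\mathcal M$. The first claim is Ostrowski's theorem [13, Section 10.1]. For a linear-quadratic problem this map is affine, which gives the second claim.

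For the last claim take $x_0=0$ and the homogeneous quadratic cost. Eliminating the states gives the cost $\frac12u^THu$ with $H\succ0$. Let $\bar u=H^{-1}g$, where $g$ is $0$ on $\sigma$ and $1$ elsewhere. Impose the bounds $u_{ij}\ge\bar u_{ij}$ for $(i,j)\notin\sigma$. Then $\bar u$ is optimal and all its multipliers equal one. ∎

### B. Proof of Theorem 1(a)

A fixed change of state coordinates affects only constants. So assume that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d,A_s)$ with $\|A_s\|<1$. Let $\Pi_r$ select the first $r$ coordinates, and let $\mathcal E_r$ be the span of the first $r$ coordinate vectors.

*Step 1: nominal reachable subspaces.* For $0\le r\le d$, let $\mathcal V_r$ be the family of subspaces

$$V=\mathcal E_p+\operatorname{span}\{A^{\tau_l}b_{j_l}:1\le l\le r-p\},$$

where $0\le p\le r$ and the pairs $(\tau_l,j_l)$ are distinct. By (H3), $V$ is the graph over $\mathcal E_r$ of an $(n-r)\times r$ matrix $X$. We identify $V$ with $X$.

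The subspace $AV$ also belongs to $\mathcal V_r$. Its matrix is $A_{>r}XA_{\le r}^{-1}$, where $A_{\le r}$ and $A_{>r}$ are the diagonal blocks of $A$. By (H1) and (H2), this linear map of $X$ has norm at most some $\vartheta<1$.

We claim that $\mathcal V_r$ is compact, and argue by induction on $r$. The case $r=0$ is trivial. Given a sequence in $\mathcal V_r$, pass to a subsequence on which $p$ and the $j_l$ are constant. We may assume $p<r$. Write each member as $A^\tau\tilde V$, where the smallest exponent in $\tilde V$ is zero. On a further subsequence, $\tau$ and each exponent in $\tilde V$ either is constant or tends to infinity.

The vectors with divergent exponents, if there are any, span together with $\mathcal E_p$ a subspace $A^{\tau'}V'$. Here $V'\in\mathcal V_{p'}$ with $p'<r$, and $\tau'\to\infty$. By induction and contraction, this subspace tends to $\mathcal E_{p'}$. By (H3), $\mathcal E_{p'}$ and the vectors with constant exponents span an element of $\mathcal V_r$, which is therefore the limit of $\tilde V$. Then $A^\tau\tilde V$ converges in $\mathcal V_r$ as well, with limit $\mathcal E_r$ if $\tau\to\infty$. This proves the claim.

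*Step 2: perturbed reachable subspaces.* Let $D$ be complex data with $\|D-D_*\|\le\delta$. Order $\sigma$ lexicographically and call its first $\bar r=\min\{d,|\sigma|\}$ elements *pivots*. Let $S_t$ be the set of $j$ for which $(t,j)$ is a pivot, and let $r_t$ be the number of pivots at stages before $t$. Let $V_t$ be the subspace reachable from $x_0=0$ at stage $t$ using only pivot controls.

If $V_t$ is the graph of $X_t$, then $V_{t+1}$ is spanned by the columns of

$$F_t=\Big[A_t\begin{pmatrix}I\\X_t\end{pmatrix},\ (B_t)_{S_t}\Big].$$

Let $F_t^+$ be the upper square block of $F_t$ and $F_t^-$ the rest. If $F_t^+$ is invertible, then $X_{t+1}=F_t^-(F_t^+)^{-1}$.

For nominal data, $F_t^+$ is invertible for every choice of $X_t\in\mathcal V_{r_t}$. Indeed, the pairs $(\tau_l+1,j_l)$ and $(0,j)$, $j\in S_t$, are distinct, so the columns of $F_t$ span an element of $\mathcal V_{r_{t+1}}$. By compactness, $(F_t^+)^{-1}$ is bounded and the recursion is Lipschitz on a fixed neighborhood of these graphs and of the nominal data.

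Let $X_t^*\in\mathcal V_{r_t}$ be the nominal sequence and put $a_t=\|X_t-X_t^*\|$. As long as $X_t$ stays in that neighborhood,

$$a_{t+1}\le\vartheta a_t+C\delta\ \text{ if }S_t=\emptyset,\qquad a_{t+1}\le C(a_t+\delta)\ \text{ otherwise}.$$

The second case occurs at most $d$ times. So for small $\delta$, induction gives $a_t\le C\delta$ and $\|(F_t^+)^{-1}\|\le C$ for all $t$.

Consequently, if $x\in V_t$, $u$ is supported on $S_t$, and $x^+=A_tx+B_tu$, then

$$\|x\|+\|u\|+\|x^+\|\le C\|\Pi_{r_{t+1}}x^+\|. \tag{8}$$

*Step 3: an a priori estimate.* Let $\mathcal Lz$ consist of $\Pi_{\bar r}x_N$ and the nonpivot free controls. It has $|\sigma|$ components. We show that, for small $\delta$,

$$\|z\|\le C\|\mathcal Lz\|\quad\text{for all }z\in\ker J_\sigma(D). \tag{9}$$

Put $\eta=\|\mathcal Lz\|+\delta\|z\|$. The dynamics can be written as

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad\|\xi\|\le C\eta. \tag{10}$$

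The unstable coordinates of (10) form a stable recursion backward in time, and the others form a stable recursion forward in time. The bounds on sequences below are in $\ell^2$. If $\bar r=0$, then either $z=0$ or $d=0$, and $\|z\|\le C\eta$ is immediate.

Otherwise, let $t_*$ be the stage of the last pivot. Nonpivot controls occur only at stages $t\ge t_*$, so $x_t\in V_t$ for $t\le t_*$. Solving (10) backward from $N$ bounds $(\Pi_{\bar r}x_t)_{t>t_*}$ by $C\eta$. Subtract the contribution of the nonpivot controls from $x_{t_*+1}$ and apply (8). This bounds $x_{t_*}$, $u_{t_*}$ and $x_{t_*+1}$ by $C\eta$.

If $\bar r=d$, the forward recursion bounds the stable coordinates for $t>t_*$. If $\bar r<d$, there are no nonpivot controls, so $x_t\in V_t$ for all $t$ and (8) gives the same bound.

Now let $t'<t''$ be consecutive pivot stages with $\|x_{t''}\|\le C\eta$. The controls vanish strictly between them, and $r_t$ is a constant $r$ for $t'<t\le t''$. The backward recursion bounds $(\Pi_rx_t)_{t'<t\le t''}$ by $C\eta$. Then (8) bounds $u_{t'}$ and $(x_t)_{t'\le t\le t''}$ by $C\eta$.

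After at most $d$ repetitions we reach the first pivot, before which $z$ vanishes. Thus $\|z\|\le C\eta$, and absorbing the term $C\delta\|z\|$ gives (9).

*Step 4: conclusion.* By (9), the matrix $Z(D)=G(\mathcal LG)^{-1}$ is holomorphic and bounded by $C$ on a complex ball about $D_*$. The radius of this ball is independent of $N$ and $\sigma$. The Schwarz lemma, applied along complex lines, gives

$$\|Z(D)-Z(D_*)\|\le C\|D-D_*\|.$$

The matrix $Z(D_*)$ is real, $\mathcal LZ=I$ and $\|\mathcal L\|\le1$. Hence $Z^TW_\sigma Z\succeq cI$ at $D_*$. It follows that there is $\delta_1>0$, independent of $N$ and $\sigma$, such that

$$h_\sigma(D)\ne0\quad\text{and}\quad\|Z(Z^TW_\sigma Z)^{-1}Z^T\|\le C\qquad\text{for }\|D-D_*\|\le\delta_1. \tag{11}$$

The matrix in (11) is the upper left block of $K_\sigma(D)^{-1}$.

Take $\delta=\min\{\delta_1/8,\alpha/2\}$ and $\gamma=2/\delta_1$. Under (4) we have $\theta\le1/2$, and $D(s)=D^0+s(\bar D-D^0)$ lies in the ball of (11) for $|s|\le1/\theta$. By (7), $\varrho(\mathcal M)\le\theta$, and Lemma 1 applies.

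For (5), use the expansion

$$K_\sigma(D(s))^{-1}=\sum_{j\ge0}s^j\mathcal M^jK_\sigma(D^0)^{-1}.$$

By (11) and Cauchy's estimate, the upper left block of the $j$th coefficient has norm at most $C\theta^j$. The residual $y=\varphi_\sigma(v^0)$ has $y_q=0$, and the error at iteration $k$ is

$$\mathcal M^kK_\sigma(\bar D)^{-1}y=\sum_{j\ge k}\mathcal M^jK_\sigma(D^0)^{-1}y.$$

Summing the geometric series gives (5). ∎

### C. Proof of Theorem 1(b)

In this section the Hessians are nominal and the plants are time-invariant. Write

$$h(s)=h_\sigma(A+s\Delta A,\,B+s\Delta B),$$

where $\Delta A,\Delta B$ are real and of norm at most one. Let $\varepsilon_N(A,B)$ be the infimum of $|s|$ over the complex zeros of all such polynomials with horizon $N$. It is nonincreasing in $N$, because prefixing a stage with no free control leaves $h$ unchanged.

Suppose that $s_0$ is such a zero for a real plant $(A',B')$. Freeze $(A',B')$, and let the true plant be $(A',B')+|s_0|(\Delta A,\Delta B)$. Then $\varrho(\mathcal M)\ge1$ by (7). Lemma 1 therefore gives

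$$\delta_N\le\|(A',B')-(A,B)\|+\varepsilon_N(A',B'). \tag{12}$$

The polynomial $h$ is positive on the real axis and has degree at most $2N|\sigma|$. Factoring it, we obtain for real $|s|\le\varepsilon_N/2$

$$|(\log h)'(s)|\le\frac{4N|\sigma|}{\varepsilon_N},\qquad|(\log h)''(s)|\le\frac{8N|\sigma|}{\varepsilon_N^2}. \tag{13}$$

Below, $|\sigma|\le n$ and $s$ is real, so $h$ is comparable to $\det G^TG$. The Cauchy-Binet formula and Hadamard's inequality give

$$c\,|\det\mathcal RG|^2\le h\le C\,|\det[y_1,\dots,y_{|\sigma|}]|^{-2}\prod_l\|Gy_l\|^2. \tag{14}$$

Here $\mathcal R$ is any real matrix with $|\sigma|$ rows and bounded norm, and $(y_l)$ is any basis of $\mathbb C^{|\sigma|}$.

We choose such bases by elimination. For a matrix $Y$ there is a basis $(y_l)$ such that the first $l-1$ entries of $Yy_l$ vanish. If $Y$ is square and singular, the last basis vector can be taken in its kernel.

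**Lemma 2.** *If $(A,B)$ is resonant, then $\varepsilon_N(A,B)\le Ce^{-cN}$.*

*Proof.* Let $p$, $r$ and the pairs $(\tau_l,j_l)$ exhibit the resonance. Choose real coordinates in which $A=\operatorname{diag}(A',A'',A''')$, with blocks carrying the first $p$, the next $r-p$, and the remaining eigenvalues. Within this proof, primes denote the corresponding blocks of rows. Put

$$Y=[A^{p-1}b_1,\dots,Ab_1,b_1],\qquad Z=[A^{\tau_l}b_{j_l}]_{l=1}^{r-p}.$$

Resonance means $\det Z''=0$. If $p>0$ and $\det Y'=0$, we replace $(p,r)$ by $(0,p)$. So we may assume that $Y'$ is invertible or empty.

The coordinates can be chosen to depend real-analytically on the plant, and $\det Z''$ is not identically zero. To see this, work near a plant with simple eigenvalues. Up to a nonvanishing factor, the determinant is $\det(\lambda_i^{\tau_l}\beta_{ij_l})_{i,l}$, where $(\beta_{ij})$ is $B$ in an eigenbasis. The pairs are distinct, so different permutations give different monomials. This is thus a nonzero polynomial in variables that are constrained only by conjugation symmetry, and it cannot vanish on an open set of real plants.

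Hence there are a direction $(\Delta A,\Delta B)$ and an integer $a$ such that $|\det Z''(s)|\ge c|s|^a$ for small real $s$.

Fix $\mu_{p+1}<\nu<\nu'<\mu_p$ and an integer $M\ge1$ with $(\nu/\nu')^M\nu\le1$. For large $L$ put $T=ML$ and $N=T+L$. Let $\sigma$ consist of the *early* controls $(i,1)$, $0\le i<p$, and the *late* controls $(T-1-\tau_l,j_l)$. Their impulses produce at stage $T$ the states $[A^{T-p}Y,\ Z]$. Put

$$\Lambda=(\mu_1\cdots\mu_p)^N(\mu_{p+1}\cdots\mu_r)^L.$$

For a lower bound on $h$, let $\mathcal R$ select the first $r$ coordinates of $x_N$. Taking a Schur complement gives, uniformly for small real $s$,

$$|\det\mathcal RG|=|\det A'|^{N-p}\,|\det A''|^L\,|\det Y'|\,\big|\det Z''+O((\nu/\nu')^T)\big|.$$

Take $s_L=e^{-\eta L}$, with $\eta>0$ so small that $\det Z''(s_L)$ dominates the error term. Since $Ns_L\to0$, (14) yields

$$h(s_L)\ge ce^{-2a\eta L}\Lambda^2. \tag{15}$$

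For an upper bound at $s=0$, make $A'$ and $A''$ lower triangular over $\mathbb C$, with their eigenvalues in order. Elimination on $Y$ gives $p$ combinations of early impulses whose trajectories have norms at most $e^{o(L)}\mu_l^N$, $l=1,\dots,p$.

Elimination on the singular matrix $Z''$ gives combinations of late impulses, indexed by $l=p+1,\dots,r$. For the $l$th of them, coordinates $p+1,\dots,l-1$ of $x_T$ vanish. For the last one, coordinate $r$ vanishes as well.

To each late combination add early impulses that cancel the first $p$ coordinates of $x_T$. This does not change the determinant of the basis. The added controls have size $O(\nu'^{-T})$. Their contribution to the first block is bounded up to stage $T$, after which that block is zero. Their contribution to the other blocks is $O(\nu^N\nu'^{-T})=O(1)$ throughout.

The corrected trajectories thus have norms at most $e^{o(L)}\mu_l^L$ for $p<l<r$, and at most $e^{o(L)}\max\{1,\mu_{r+1}\}^L$ for $l=r$. By (14),

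$$h(0)\le e^{o(L)}\Lambda^2\big(\max\{1,\mu_{r+1}\}/\mu_r\big)^{2L}. \tag{16}$$

If $\eta$ is small enough, (15) and (16) give $\log h(s_L)-\log h(0)\ge cL$. By (13), either $\varepsilon_N<2s_L$ or $cL\le4Nr\,s_L/\varepsilon_N$. In both cases $\varepsilon_N\le Ce^{-\eta L}$. Monotonicity of $\varepsilon_N$ extends the bound to all large $N$. ∎

**Lemma 3.** *Suppose that $\mu_1>\dots>\mu_{d+1}=1>\mu_{d+2}$, and that $b_1$ has a nonzero component along each of the first $d+1$ eigenvectors. Then $\varepsilon_N(A,B)\to0$.*

*Proof.* Here $\lambda_{d+1}=\pm1$. Perturb only this eigenvalue, to $\pm(1+s)$; normalizing this direction affects only constants. Take $\sigma=\{(i,1):0\le i\le d\}$ and put $\Lambda=(\mu_1\cdots\mu_d)^N$. Elimination and (14) give $h(0)\le e^{o(N)}\Lambda^2$.

Fix a small $s>0$. Let $\mathcal R$ select the first $d+1$ eigencoordinates of $x_N$. The Vandermonde formula gives $h(s)\ge c(1+s)^{2N}\Lambda^2$. Selecting instead the first $d$ eigencoordinates and the control $(d,1)$ gives $h(-s)\ge c\Lambda^2$. Therefore

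$$\log h(s)+\log h(-s)-2\log h(0)\ge2N\log(1+s)-o(N).$$

If $\inf_N\varepsilon_N>0$, then (13) bounds the left side by $CNs^2$, with $C$ independent of $s$. Letting $N\to\infty$ gives $2\log(1+s)\le Cs^2$, which is false for small $s$. ∎

*Completion of the proof.* Lemma 2 and (12) give the exponential bound for resonant plants. For the remaining assertion, (12) shows that it suffices to find plants arbitrarily near $(A,B)$ with $\varepsilon_N\to0$.

First suppose that the eigenvalues of modulus at least one include a nonreal pair, a multiple real eigenvalue, or a pair $\pm\lambda$. Place the two eigenvalues in the leading $2\times2$ block of a real Schur form. An arbitrarily small perturbation of this block makes them $\pm\mu$, or a nonreal pair of modulus $\mu$ whose argument is a rational multiple of $\pi$, with $\mu>1$. For a double eigenvalue, one first changes the off-diagonal entries to make the pair nonreal.

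Scale the other blocks slightly so that no other eigenvalue has modulus $\mu$. Some power $A^\tau$ with $\tau\ge1$ is now scalar on the spectral plane of the pair. The pairs $(0,1)$ and $(\tau,1)$ exhibit a resonance, so Lemma 2 applies.

Otherwise, the eigenvalues of modulus at least one are real and simple, with distinct moduli. If one of them is $\pm1$, Lemma 3 applies after an arbitrarily small change of $B$. If not, (H1) and (H2) hold, so (H3) fails and Lemma 2 applies. ∎

### D. Proof of Theorem 2

*The lower bound.* We have $\|E(D_*)^{-1}\|\le\Gamma_N$. If $\delta\Gamma_N\le1/2$, then $\|E(D^0)^{-1}\|\le2\Gamma_N$, so (6) holds with $\Gamma=\Gamma_N$.

Apply (6) with $y=K(D^0)v-\varphi(v)$. Near $\bar v$ we have $\|D(v)-D^0\|\le3\delta$. Since the lower right block of $K$ is zero,

$$\|\Delta y_z\|\le C\delta(\|\Delta z\|+\|\Delta q\|),\qquad\|\Delta y_q\|\le C\delta\|\Delta z\|.$$

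Near $\bar v$, the map (3) is therefore Lipschitz with constant $C\delta\Gamma_N$ in the norm $\|z\|+\|q\|/\Gamma_N$. It is a contraction when $\delta\le c/\Gamma_N$.

*The converse.* Let $\varrho(A)\ge1$. After an arbitrarily small change of $B$, we may assume that $\sum_i\|A^ib_1\|^2=\infty$. Take the problem constructed in Lemma 1 for this plant with $\sigma=\{(0,1)\}$. Add the bound $u_{0,1}\ge\bar u_{0,1}$, which is active with zero multiplier.

Freeze the true data, except that $A_i^0=A/(1+\gamma_i)$ for $1\le i\le2L$, where

$$\gamma_i=\frac a{\sqrt L}\quad(i\le L),\qquad\gamma_i=-\frac a{\sqrt L}+\frac\beta L\quad(i>L).$$

The parameters $a>0$ and $\beta$ are determined by $\beta+a^2=\pi/\sqrt3$ and $\beta-a^2=t$, with $t\in[0,1]$ to be chosen. The frozen data differ from the true data by $O(L^{-1/2})$.

Write $K(s)$ and $h(s)$ for $K_\sigma$ and $h_\sigma$ at $D^0+s(\bar D-D^0)$. Let $\mathbf e$ be the coordinate vector of $u_{0,1}$. Near $\bar v$ the other controls remain at their bounds, and the errors $e^k=v^k-\bar v$ obey

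$$K(0)e^{k+1}+(K(1)-K(0))e^k=w^{k+1}\mathbf e,\qquad 0\le\mathbf e^Te^{k+1}\perp w^{k+1}\ge0. \tag{17}$$

Conversely, any sufficiently small solution of (17) is an orbit of (3).

Let $\hat e(s)$ have control component one, with states and costates obtained from the state and costate equations of $K(s)$. Then $K(s)\hat e(s)=h(s)\mathbf e$. Put $\omega=e^{2\pi\mathrm i/3}$ and $g=h(\omega)/h(1)$, and define

$$e^k=\tfrac13\sum_{s^3=1}s^{-k}\hat e(s),\qquad w^k=\tfrac13h(1)\big(1+2\operatorname{Re}(\omega^{-k}g)\big).$$

These sequences are real and 3-periodic, and they satisfy the equation in (17). Moreover, $\mathbf e^Te^k$ is one if $3$ divides $k$ and zero otherwise. The complementarity conditions therefore hold if

$$\operatorname{Re}g=-\tfrac12,\qquad|\operatorname{Im}g|\le\tfrac{\sqrt3}2. \tag{18}$$

The impulse response for the data at $s$ is

$$x_i=\prod_{l=1}^{\min\{i-1,\,2L\}}\frac{1+\gamma_ls}{1+\gamma_l}\;A^{i-1}b_1.$$

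Since $\sum_i\|A^ib_1\|^2$ diverges, as $N\to\infty$ we have, uniformly in $t$,

$$g\to\prod_{l=1}^{2L}\Big(\frac{1+\gamma_l\omega}{1+\gamma_l}\Big)^2.$$

Now $\sum\gamma_l=\beta$, $\sum\gamma_l^2\to2a^2$ and $\sum|\gamma_l|^3\to0$. So as $L\to\infty$ the product tends, uniformly in $t$, to

$$\exp\big(2\beta(\omega-1)-2a^2(\omega^2-1)\big)=-e^{-3t}.$$

This limit is real and runs from $-1$ to $-e^{-3}$. For each large $L$ and all sufficiently large $N$, the intermediate value theorem gives a $t$ for which (18) holds.

Small positive multiples of $(e^k)$ then give cycles of (3) of period three arbitrarily close to $\bar v$, so $\bar v$ is not attracting. Since $L$ can be arbitrarily large and the change of $B$ arbitrarily small, $\hat\delta_N\to0$. ∎
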